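# Filtered Fictitious Play in Dominance-Solvable Games: When Does the Filter Forget an Unplayed Action?

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtered fictitious play handles noisy reports of other players' actions by replacing each report with its Bayes posterior, using the current belief as the prior. In this paper we ask whether this filter stops believing in an action that is never played, as it must if it is to eliminate iteratively dominated actions. We give an exact answer for known, positive, invertible confusion matrices in which each report is most likely under the action it names. The filter forgets unplayed actions, in time average, if and only if there are at most three actions or the matrix has a rigid tree or ring structure. Uniform noise has this structure, but almost no other noise on four or more actions does. For every remaining matrix, however close to noiseless, we construct an identical-interest game that is solved by three rounds of strict dominance, yet in which filtered fictitious play never plays the equilibrium. The failure occurs from an open set of priors, with probability tending to one as the step sizes shrink.

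## 1 Introduction

Agents that coordinate through sensors or unreliable links receive only noisy reports of each other's actions. For this setting, Chapman, Williamson and Jennings [4] proposed *filtered fictitious play* (FFP), in which a belief moves towards the Bayes posterior of the action just played. Their Corollary 2 asserts that, when the noise process is known, FFP reaches a strict Nash equilibrium whenever noise-free fictitious play does. Their formal model has uniformly distributed errors, and they remark that other noise models could be used.

The simplest test of this assertion is a dominance-solvable game. Fictitious play solves such a game because dominated actions are never played, so beliefs in them vanish, so further actions cease to be played. For FFP the middle step is in doubt. False reports of an unplayed action keep arriving, and they are discounted using a belief that lags behind the opponent's changing play. The precision of a filter is defined in [4] against a fixed action profile, so it does not measure this effect.

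Our first contribution is to identify a class of noise models, called *anchored*, under which the filter forgets unplayed actions however the opponent behaves. It includes uniform noise, for which we prove the assertion of [4] in all dominance-solvable games. We also show that no such structure is needed with three actions.

Our second contribution is the converse. Under any other noise model on four or more actions, an opponent can sustain belief in an action it never plays by cycling through its other actions in a suitable order.

Our third contribution is to show that a team of FFP players can produce this cycle by itself. The false belief keeps the team cycling, and the cycling keeps the false belief alive. In particular, the assertion of [4] does not extend to general known noise, even in dominance-solvable potential games.

**Related work:** Without noise, fictitious play converges in identical-interest games [12]. Milgrom and Roberts [11] showed that learners who come to disregard abandoned actions eliminate iteratively dominated ones, and we use their induction. Other treatments of noisy actions use likelihood weights [2] or invert the confusion matrix [14].

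The FFP filter is the quasi-Bayes procedure of Smith and Makov [16], also known as Newton's predictive recursion [13]. It is consistent for independent, identically distributed data [9, 17], and its dependence on the order of the data is well known [8]. Its Bayesian and geometric properties are studied in [6, 5]. These results do not cover a source that keeps changing, and we know of no earlier characterisation of when the recursion forgets an unused component.

Hofbauer and Sandholm [7] and Mertikopoulos and Viossat [10] use cycles to keep dominated strategies alive under evolutionary dynamics. There, agents actually play a strictly dominated strategy. Here all agents best respond exactly, and the strictly dominated action survives only in their beliefs. Our construction also uses the area effect of periodic inputs from control theory [3], a polygonal best-response cycle like Shapley's [15], and the comparison of stochastic approximations with differential inclusions [1].

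**Paper structure:** Section 2 gives the model, and Section 3 states the characterisation. Section 4 proves the positive results. Section 5 proves the converse and builds the game. Section 6 concludes.

## 2 Preliminaries

This section defines the games and the algorithm, and then introduces the coordinates used in our proofs. Products, quotients and logarithms of vectors are coordinatewise, and a dot denotes the inner product. The letter $C$ denotes a positive constant that may change between uses.

### 2.1 Games and Channels

All games are finite. An action is *serially undominated* if it survives iterated deletion of strictly dominated actions. A game is *dominance-solvable* if a single profile survives. That profile is its unique Nash equilibrium, and is strict.

A player with actions $A=\{1,\dots,m\}$ is observed through a *channel* $K$, where $K_{ay}$ is the probability that action $a$ is reported as $y$. We write $K_a$ for row $a$ and $k_y$ for column $y$. We call $K$ *admissible* if it has positive entries, is invertible, and satisfies
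$$K_{yy}>K_{ay}\qquad\text{for all }a\ne y. \tag{1}$$
The *uniform* channel of [4] has diagonal entries $1-\varepsilon$ and other entries $\varepsilon/(m-1)$. It is admissible for $0<\varepsilon<1-1/m$. We also allow players who are *perfectly observed*.

Given the past and the current actions, each observer's report of action $a$ has law $K_a$. Different observers' reports may be identical, independent or otherwise correlated.

### 2.2 Filtered Fictitious Play

Each observer holds a belief $\sigma^t\in\Delta(A)$ about each other player, starting from a prior of full support. Write $q=K^\top\sigma$ for the predicted law of the report. After receiving report $y$, the observer applies the Bayesian rule of [4, Section 4.1]:
$$\sigma^{t+1}_d=(1-\alpha_t)\sigma^t_d+\alpha_t\frac{\sigma^t_dK_{dy}}{q^t_y},\qquad d\in A. \tag{2}$$
Under perfect observation this is the usual fictitious play update. In every round, each player chooses a best response to the product of its beliefs, breaking ties arbitrarily.

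We assume $\alpha_t\in(0,1)$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Put $s_t=\sum_{u<t}\alpha_u$. A nonnegative sequence $x_t$ *vanishes on average* if $s_t^{-1}\sum_{u<t}\alpha_ux_u\to0$. A set of rounds is *negligible* if its indicator vanishes on average. For $\alpha_t=(t_0+t)^{-\rho}$, this means density zero when $1/2<\rho<1$, and logarithmic density zero when $\rho=1$.

### 2.3 Logarithmic Coordinates

For an admissible channel, define
$$h(\sigma,a)=K_a/q-\mathbf 1,\qquad g(\sigma,a)=Kh(\sigma,a)=G(\sigma)(e_a-\sigma),$$
where $G(\sigma)=K\operatorname{diag}(1/q)K^\top$ is positive definite. When $a$ is played, the mean motion of (2) is
$$\dot\sigma=\sigma\,g(\sigma,a). \tag{3}$$
Let $\ell=\log\sigma$ and $\Lambda=K^{-1}\ell$, so that (3) becomes $\dot\Lambda=h$.

**Lemma 1** *For any sequence of actions $a^t$, possibly depending on the past,*
$$\Lambda^t=\sum_{u<t}\alpha_uh(\sigma^u,a^u)+E^t,$$
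*where $E^t$ converges almost surely.*

**Proof:** Rule (2) multiplies $\sigma_d$ by $1+\alpha_t(K_{dy}/q_y-1)$, which lies between $\min K$ and $1/\min K$. Hence $\ell^{t+1}_d-\ell^t_d=\alpha_t(K_{dy}/q_y-1)+O(\alpha_t^2)$. The first term has conditional mean $\alpha_tg_d(\sigma^t,a^t)$, and its deviations from this mean sum to an $L^2$-bounded martingale. Now apply $K^{-1}$. □

We need two further facts. First, at a vertex $e_b$,
$$g_d(e_b,a)=H^b_{ad}:=\sum_y\frac{(K_{ay}-K_{by})(K_{dy}-K_{by})}{K_{by}}.$$
The Gram matrix $(H^b_{ad})_{a,d\ne b}$ is positive definite, and for $a\neq b$,
$$H^b_{ad}+H^a_{bd}=\sum_yK_{dy}\Big(\frac{K_{ay}}{K_{by}}+\frac{K_{by}}{K_{ay}}-2\Big)>0. \tag{4}$$
Second, fix an action $c$ and put $\kappa=K^{-1}e_c$. Then $\kappa\cdot K_a=1_{a=c}$ and $\kappa\cdot q=\sigma_c$. In particular, $\kappa$ has entries of both signs.

## 3 Channels with Anchored Errors

In this section we define forgetting and the structure that characterises it, and state our main result.

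**Definition 1** *A channel* forgets *if, for every prior, step sequence, rule of play and action $c$, the following holds almost surely: if $c$ is played only on a negligible set of rounds, then $\sigma^t_c$ vanishes on average.*

Append to $K$ a constant column $k_0=\mathbf 1$, and set $q_0=1$ and $h_0=\Lambda_0=0$.

**Definition 2** *An action $c$ is* anchored *if there are $p(c)\in(A\setminus\{c\})\cup\{0\}$ and $\lambda_c>0$ such that*
$$K_{ac}=\lambda_cK_{a,p(c)}\qquad\text{for all }a\ne c.$$
*A channel is anchored if all its actions are.*

That is, false reports of $c$ occur either at a constant rate or in fixed proportion to one other report. Uniform noise is anchored, with $p\equiv0$. So is the ring $K_{ay}\propto\lambda^{(y-a)\bmod m}$, where $0<\lambda<1$ and $p(c)$ is the cyclic predecessor of $c$.

**Theorem 1** *For an admissible channel $K$ on $m\ge2$ actions, the following are equivalent. In (c) and (d), each player is observed through $K$ or perfectly, and the priors and step sizes are arbitrary.*

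*(a) Either $m\le3$ or $K$ is anchored.*

*(b) $K$ forgets.*

*(c) In every game, FFP almost surely plays only serially undominated actions outside a negligible set of rounds.*

*(d) In every dominance-solvable identical-interest game, FFP almost surely plays the equilibrium outside a negligible set of rounds.*

Clearly (c) implies (d). Section 4 proves (a)⇒(b)⇒(c), and Section 5 proves (d)⇒(a). For $m\ge4$, anchored channels lie in finitely many proper algebraic subsets, so almost every admissible channel fails all four conditions.

**Example 1** *A vehicle moves north, east, south or west. A sensor reports each adjacent direction with probability $\beta>0$ and the opposite direction with probability $\gamma>0$, where $\theta=1-2\beta-\gamma>1/2$. With row $c$ deleted, column $c$ is $(\beta,\gamma,\beta)$. The other columns are $(\theta,\beta,\gamma)$, $(\beta,\theta,\beta)$ and $(\gamma,\beta,\theta)$, none of which is proportional to it. Hence this channel forgets if and only if $\beta=\gamma$, however small the error rates are.*

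## 4 Forgetting Unplayed Actions

This section has three parts. The first treats anchored channels, which include all channels with $m=2$. The second treats $m=3$, and the third draws the consequences for games.

### 4.1 Anchored Channels

**Theorem 2** *Every admissible anchored channel forgets. If no two actions share a nonzero anchor, then in addition $\sigma_c^t\to0$ almost surely on the event that $c$ is played finitely often.*

**Proof:** We have $k_c=\lambda_ck_{p(c)}+\mu_ce_c$, where $\mu_c>0$ by (1). Hence $q_c=\lambda_cq_{p(c)}+\mu_c\sigma_c$, and
$$h_c-h_{p(c)}=\mu_c\,\frac{q_{p(c)}1_{a=c}-K_{a,p(c)}\sigma_c}{q_cq_{p(c)}}.$$
It follows that
$$-C\sigma_c\le h_c-h_{p(c)}\le C1_{a=c}-\sigma_c/C. \tag{5}$$
Put $M_c=\Lambda_c-\Lambda_{p(c)}$. By Lemma 1 and the upper bound in (5), forgetting follows once we show
$$\liminf_t M_c^t/s_t\ge0. \tag{6}$$
Substituting $e_c=(k_c-\lambda_ck_{p(c)})/\mu_c$ and $k_0=\sum_{y\in A}k_y$ into $\ell=\sum_c\ell_ce_c$ gives
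$$\Lambda_y=\frac{\ell_y}{\mu_y}-\sum_{b:\,p(b)\in\{y,0\}}\frac{\lambda_b\ell_b}{\mu_b}. \tag{7}$$
If no nonzero anchor is shared, then every $\ell_b$ with $b\neq c$ has a nonpositive coefficient in $M_c$. Since $\ell\le0$, in that case
$$M_c\ge B\log\sigma_c,\qquad B=(1+\lambda_c)/\mu_c. \tag{8}$$

Suppose that $p$ has a cycle $Z$, and multiply the relations $k_c=\lambda_ck_{p(c)}+\mu_ce_c$ over $c\in Z$. A row in $Z$ gives $\prod_Z\lambda_c<1$, whereas a row outside $Z$ would give $\prod_Z\lambda_c=1$. Thus $p$ is either a ring through all actions or a tree rooted at $0$.

*Ring.* Here (8) holds. Let $\tilde M^t=\sum_{u<t}\alpha_u(h_c-h_{p(c)})(\sigma^u,a^u)$, which is within a bounded distance of $M^t_c$. By (5) and (8), it falls in one step by at most $\alpha_t\min\{C,C'e^{\tilde M^t/B}\}$, where $C'$ is random and finite. So for every $R>0$,
$$\tilde M^t\ge-R-C-C'e^{-R/B}s_t .$$
This proves (6).

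*Tree.* Set $w_0=1$, $w_c=\lambda_cw_{p(c)}$, $d_c=w_c/\mu_c$ and $R=\sum_{p(c)=0}d_c\ell_c$. Then (7) reads
$$w_y(\Lambda_y+R)=d_y\ell_y-\sum_{p(c)=y}d_c\ell_c. \tag{9}$$
Summing over $y\in A$ gives $w\cdot\Lambda=(1-W)R$, where $W=\sum_{y\in A}w_y$. This is a linear identity in $\ell$, and taking $\ell=\Lambda=\mathbf 1$ shows that $W<1$. Therefore the quadratic form
$$\Phi(\Lambda)=\frac12\sum_{y\in A}w_y\Lambda_y^2+\frac{(w\cdot\Lambda)^2}{2(1-W)}$$
is positive definite, and $\partial_y\Phi$ is the left side of (9). By (5),
$$\nabla\Phi(\Lambda)\cdot h=\sum_cd_c\ell_c(h_c-h_{p(c)})\le C\sum_c\sigma_c|\log\sigma_c|\le C.$$
Since $E^t$ and $h$ are bounded, $\Phi(\Lambda^t-E^t)$ increases by at most $C'\alpha_t$ per step. Hence $|\Lambda^t|=O(\sqrt{s_t})$, which proves (6).

Finally, suppose that (8) holds and $c$ is played finitely often. If $\sum\alpha_t\sigma_c^t=\infty$, then $M^t_c\to-\infty$ by (5), so $\sigma_c^t\to0$ by (8). Otherwise $\sigma^t_c$ converges, because $|\sigma^{t+1}_c-\sigma^t_c|\le C\alpha_t\sigma^t_c$. Its limit must be zero, since $\sum\alpha_t=\infty$. □

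### 4.2 Three Actions

**Theorem 3** *Every admissible channel on three actions forgets.*

**Proof:** Suppose that $c$ is played on a negligible set. Let $\pi$ be a limit point of the measures $s_t^{-1}\sum_{u<t}\alpha_u\delta_{(\sigma^u,a^u)}$. We must show that $\sigma_c=0$ holds $\pi$-almost everywhere.

We have $\pi(a=c)=0$. By Lemma 1 and $\ell\le0$, we also have $\int g\,d\pi\le0$. Write $\mathcal L\psi=\nabla\psi\cdot(\sigma g)$. Taylor expansion and martingale convergence, applied to a countable dense set of smooth functions, show that almost surely
$$\int\mathcal L\psi\,d\pi=0\qquad\text{for all }\psi\in C^1(\Delta(A)). \tag{10}$$

*Interior.* Use $\Lambda$ to identify the interior of the simplex with the plane $\mathbb R^3/\mathbb R\mathbf 1$. The one-form $\omega(f)=\operatorname{Cov}_q(\kappa,f)$ is smooth and bounded. Moreover, $\omega(\kappa)$ is bounded away from zero, and $\omega(h(\sigma,a))=1_{a=c}-\sigma_c$.

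Take linear coordinates $(x_1,x_2)$ with second basis vector $\kappa$. Then $\omega=0$ is an equation for $dx_2/dx_1$ with smooth bounded right side. At each point, let $\psi$ be the arctangent of the height at which the solution through that point meets $x_1=0$. Then $\psi$ is bounded and $d\psi$ is a positive multiple of $\omega$, so $\mathcal L\psi<0$ when $a\ne c$.

Apply (10) to $\chi_R\psi$, where $\chi_R\ge0$ has compact support, equals one on the disc of radius $R$, and has gradient $O(1/R)$. This gives $\int\chi_R|\mathcal L\psi|\,d\pi=O(1/R)$. So the interior has no mass.

*Edges.* Consider the open edge $F$ between $e_b$ and $e_{b'}$, and let $d$ be the third action. The coordinate $x=\log(\sigma_b/\sigma_{b'})$ has velocity $J=g_b-g_{b'}$. Apply (10) to $\psi(x)\chi(\sigma_d/\delta)$, where $\psi$ and $\chi$ are smooth with compact support and $\chi(0)=1$. As $\delta\to0$, dominated convergence gives $\int_F\psi'(x)J\,d\pi=0$. The $x$-marginal of $J\,d\pi$ on $F$ is therefore a multiple of Lebesgue measure. It is finite, so it is zero.

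On $F$ we have $g_b=\sigma_{b'}J$ and $g_{b'}=-\sigma_bJ$, because $\sigma\cdot g=0$. Block elimination in $g=G(e_a-\sigma)$ then gives
$$g_d=\phi_1(\sigma)J+\phi_2(\sigma)1_{a=d},$$
where $\phi_1$ is bounded and $\phi_2>0$ is a Schur complement of $G$. Hence $\int_Fg\,d\pi=e_d\int_F\phi_21_{a=d}\,d\pi$.

*Vertices.* By (4), at most one of the three $2\times2$ matrices $H^b$ has a negative off-diagonal entry. If none does, take $u=\mathbf 1$. If $H^b$ does, take $u_b=1$, and let the other two coordinates of $u$ be $(H^b)^{-1}(1,1)^\top$, which are positive. In either case $u\cdot g(e_d,a)>0$ for all $a\ne d$, while $g(e_d,d)=0$.

Thus every face makes a nonnegative contribution to $\int u\cdot g\,d\pi\le0$. All the contributions vanish, so $\sigma_a>0$ for $\pi$-almost every $(\sigma,a)$. Since $a\ne c$, the vertex $e_c$ has no mass. On the open edge between $e_b$ and $e_c$ we must have $a=b$, and then $J=\sigma_c(e_b-e_c)^\top G(e_b-e_c)>0$. As $J$ integrates to zero there, this edge has no mass either. □

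### 4.3 Elimination of Dominated Actions

**Proof of (b)⇒(c):** Perfect observation forgets, as one sees by summing $\sigma_c^{t+1}-\sigma_c^t=\alpha_t(1_{a^t=c}-\sigma_c^t)$. We now argue as in [11]. Suppose that the actions deleted in the first $k$ rounds of elimination are played on a negligible set. For each $\delta>0$, all beliefs in them are then below $\delta$ outside a negligible set. For small $\delta$, no action deleted in round $k+1$ is a best response to such beliefs. Induction on $k$ completes the proof. □

The same induction, with the second part of Theorem 2, gives a stronger conclusion for the noise model of [4].

**Corollary 1** *Under admissible uniform noise, in every game, FFP almost surely plays only serially undominated actions from some round onwards. In a dominance-solvable game, play is eventually constant at the equilibrium, and beliefs converge to it.*

## 5 Persistent False Beliefs

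Throughout this section, $K$ is admissible, $m\ge4$, the action $c$ is not anchored, and $S=A\setminus\{c\}$. We first show that a certain antisymmetric form is nonzero. We then use this form to sustain belief in $c$ by periodic play in $S$. Finally, we build a game that generates this play.

### 5.1 An Algebraic Obstruction

For $\sigma\in\Delta(S)$, define
$$Q=K^\top\operatorname{diag}(\sigma)K,\qquad \Omega=\operatorname{diag}(\kappa)Q-Q\operatorname{diag}(\kappa).$$
Note that $Q\mathbf 1=q$ and $Q\kappa=0$.

**Lemma 2** *There are $\sigma$ in the relative interior of $\Delta(S)$ and $a,b\in S$ with $h(\sigma,a)^\top\Omega\,h(\sigma,b)\ne0$.*

**Proof:** Suppose otherwise. We will show that $c$ is anchored.

*Step 1: a relation between pairs of rows.* The vectors $h(\sigma,a)$, $a\in S$, span a space of dimension $m-2$. It is the orthogonal complement of $\{\mathbf 1,\kappa\}$ in $L^2(q)$. Put $r=Q\kappa^2$ and $v=q\cdot\kappa^2$. Then
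$$v\,\Omega=(q\kappa)r^\top-r(q\kappa)^\top. \tag{11}$$
Indeed, both sides are antisymmetric, both vanish as bilinear forms on that complement, and both map $\mathbf 1$ to $vq\kappa$ and $\kappa$ to $-vr$.

Let $\nu_a=K_a\cdot\kappa^2>0$, so that $v=\sum_a\sigma_a\nu_a$ and $r=\sum_a\sigma_a\nu_aK_a$. Each entry of (11) is a homogeneous quadratic identity in $\sigma$. For $a\neq b$, the coefficient of $\sigma_a\sigma_b$ in entry $(y,z)$ gives
$$\kappa_y(\nu_aK_{by}-\nu_bK_{ay})(K_{bz}-K_{az})=\kappa_z(\nu_aK_{bz}-\nu_bK_{az})(K_{by}-K_{ay}).$$
So $\kappa(\nu_aK_b-\nu_bK_a)=\tau(K_b-K_a)$ for some scalar $\tau=\tau_{ab}$. Equivalently,
$$K_{by}(\nu_a\kappa_y-\tau)=K_{ay}(\nu_b\kappa_y-\tau)\qquad\text{for all }y.$$
Each pair of distinct actions in $S$ is therefore of one of two kinds.

- *Exceptional:* $\nu_a\kappa_y=\tau$ for some $y$. Then also $\nu_b\kappa_y=\tau$, and $K_b/K_a$ is constant outside the level set of $\kappa$ containing $y$.
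- *Regular:* there is no such $y$. Since $K_b/K_a$ is not constant, it equals $f_{ab}(\kappa)$, where $f_{ab}(x)=(1-\gamma x)/(1-\beta x)$ with $\beta,\gamma$ distinct and nonzero.

Let $K_S$ be $K$ with row $c$ deleted. Up to scale, $K_S\kappa=0$ is the only linear relation among its columns.

*Step 2: two entries of $\kappa$ coincide.* Suppose that they are all distinct, so at least three are nonzero. Take distinct $a,b,d\in S$.

If $(a,b)$ is exceptional, then $K_b-\lambda K_a=(1-\lambda)e_y$ for some $y$ and some $\lambda\ne1$. Taking the inner product with $\kappa$ gives $\kappa_y=0$, which determines $y$. The pairs $(a,d)$ and $(b,d)$ must be regular, as otherwise $K_d$ would lie in the span of $K_a$ and $K_b$. The Möbius maps $f_{ad}$ and $\lambda f_{bd}$ agree at three points, and hence everywhere. At $x=0$ this gives $\lambda=1$, a contradiction.

So all pairs are regular. The equation $f_{ab}f_{bd}=f_{ad}$ holds at $0$ and at three other points. It has degree at most three after clearing denominators, so it holds identically. Let $(\beta,\gamma)$ and $(\beta',\gamma')$ be the parameters of $f_{ab}$ and $f_{ad}$. Their quotient has degree one, so $\beta=\beta'$ or $\gamma=\gamma'$. Now
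$$K_b-K_a=(\beta-\gamma)\frac{K_a\kappa}{1-\beta\kappa},\qquad K_d-K_a=(\beta'-\gamma')\frac{K_a\kappa}{1-\beta'\kappa}.$$
These vectors are linearly independent, so $\beta\ne\beta'$ and $\gamma=\gamma'$. Each has coordinate sum zero. Dividing by the scalar factors and subtracting yields
$$\sum_y\frac{K_{ay}\kappa_y^2}{(1-\beta\kappa_y)(1-\beta'\kappa_y)}=0.$$
But $(1-\beta\kappa)/(1-\beta'\kappa)=K_d/K_b>0$, so every denominator is positive. This is a contradiction.

*Step 3: the anchor.* Let $E$ be a level set of $\kappa$ containing distinct $y,y'$. Columns $y$ and $y'$ of $K_S$ are not proportional, since that would force $\kappa_y$ and $\kappa_{y'}$ to have opposite signs. So the ratio $K_{ay}/K_{ay'}$ splits $S$ into at least two classes. A pair from different classes must be exceptional with level set $E$, and such pairs connect $S$. Hence all rows of $K_S$ are proportional outside $E$. Since $\kappa$ is not constant, $E\ne A$.

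If two reports lie outside $E$, their columns in $K_S$ are proportional. By (1), they cannot both belong to $S$, so one of them is $c$. If a single report $z$ lies outside $E$, then $\kappa_zK_{az}+\kappa_y(1-K_{az})=0$ for all $a\in S$. So column $z$ of $K_S$ is constant, and $z=c$ by (1). In both cases $c$ is anchored. □

### 5.2 Sustaining a Belief by Periodic Play

**Lemma 3** *For all small $T>0$ there is a $T$-periodic, piecewise constant schedule of actions in $S$ under which (3) has a $T$-periodic solution $\hat\sigma$ in the interior of $\Delta(A)$. Near $\hat\sigma(0)$, the time-$T$ map is a contraction in some norm. The coordinate $\hat\sigma_c$ is not constant.*

**Proof:** The points given by Lemma 2 form an open subset of $\Delta(S)$. By (4), some rational function $g_c(\cdot,a)$ with $a\in S$ is not identically zero on $\Delta(S)$. Choose a point $\sigma^*$ of that open set at which this function is nonzero. Below, $Q$, $\Omega$ and $G$ are evaluated at $\sigma^*$, and $q^*=K^\top\sigma^*$.

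Order $S$ as $a_1,\dots,a_{m-1}$. Let $a(u)$, for $u\in[0,1]$, play these actions in turn, with durations $\sigma^*_{a_i}$. The path $x(u)=\int_0^uh(\sigma^*,a(u'))\,du'$ is a closed polygon with sides $f_i=\sigma^*_{a_i}h(\sigma^*,a_i)$. Put
$$\mathcal I=\frac12\int_0^1x^\top\Omega\,x'\,du=\frac12\sum_{i<j}f_i^\top\Omega f_j .$$
Swapping two adjacent actions changes $\mathcal I$ by $-f_i^\top\Omega f_{i+1}$, and reversing the order changes its sign. By Lemma 2, we can choose the order so that $\mathcal I>0$.

We run this schedule with period $T$. In rescaled time, $d\sigma/du=T\sigma g(\sigma,a(u))$, which we consider for all initial values $\sigma(0)\in\mathbb R^m$ near $\sigma^*$. The period map is $\sigma(0)\mapsto\sigma(0)\exp(T\Psi)$, where
$$\Psi(\sigma(0),T)=\int_0^1g(\sigma(u),a(u))\,du$$
is smooth. Since $\Psi(\sigma,0)=K(q^*/q-\mathbf 1)$, we have $\Psi(\sigma^*,0)=0$ and $D_\sigma\Psi(\sigma^*,0)=-G$. The implicit function theorem gives a periodic solution $\hat\sigma$ with $\Psi=0$, depending smoothly on $T$.

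It remains to find the sign of $\hat\sigma_c$. Along this solution,
$$q(u)=q^*+T\rho(u)+O(T^2),\qquad \rho(u)=\rho(0)+Qx(u).$$
As $K$ is invertible, $\Psi=0$ says that $\int_0^1K_{a(u)}/q(u)\,du=\mathbf 1$. Since $K_{a(u)}=q^*(\mathbf 1+x')$, the terms of order $T$ give $\int\rho=-\int x'\rho=-\int x'(Qx)$. Also, $\kappa\cdot\rho$ is constant, because $Q\kappa=0$. Integration by parts around the polygon gives
$$\kappa\cdot\rho=-\int_0^1x'^\top\operatorname{diag}(\kappa)Qx\,du=\mathcal I.$$
Hence
$$\hat\sigma_c=\kappa\cdot q=T\mathcal I+O(T^2)>0.$$
The other coordinates are positive by continuity. Under (3), the sum $\Sigma$ of the coordinates satisfies $\dot\Sigma=1-\Sigma$, so periodicity forces $\Sigma=1$.

The derivative of the period map is $I+TDJ$, where $D=\operatorname{diag}\hat\sigma(0)$ and $J=-G+O(T)$. In the norm $\|f\|^2=f^\top D^{-1}f$,
$$\|(I+TDJ)f\|^2=\|f\|^2-2Tf^\top Gf+O(T^2|f|^2).$$
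This is less than $\|f\|^2$ for small $T$ and all $f\ne0$, which proves the contraction. Finally, $\hat\sigma_c$ is not constant, because $g_c(\sigma^*,a)\ne0$ for some $a\in S$. □

### 5.3 A Dominance-Solvable Team Game

We now generate the schedule by best responses, beginning with a clock. For $z\in[-1,1]^2$, put $Y=(z_1-2z_2,\,2z_1+z_2)$ and consider
$$\dot z=b-z,\qquad b_j=\operatorname{sign}Y_j, \tag{12}$$
where $b_j\in[-1,1]$ is arbitrary if $Y_j=0$. The system commutes with quarter turns, and $\dot Y=(-1,3)-Y$ in the first quadrant. Away from the origin, $Y$ crosses the axes transversally and anticlockwise. The norm $N=|Y_1|+|Y_2|$ satisfies $\dot N=2-N$, and a quadrant entered with norm $N$ is crossed in time $\log(1+N)$.

So (12) has a cycle $\hat z$, with $N=2$ and period $T_0=4\log3$. Summing the crossing times shows that a solution starting at small distance $r$ from this cycle satisfies, for some phase $s_0$,
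$$|z(s)-\hat z(s+s_0)|\le Cre^{-s}. \tag{13}$$
To read the clock, we use the circle-valued function
$$\Theta(z)=\arg z+\tfrac12\log|z|,\qquad \nabla\Theta=Y/(2|z|^2).$$
On the cycle $|z|\le2/\sqrt5<1$, so $\dot\Theta=\sum_j|Y_j|(1-b_jz_j)/(2|z|^2)$ is bounded away from zero. Thus $\Theta$ maps the cycle bijectively onto the circle.

Apply Lemma 3 with $T_0/T$ an integer, and let $\Gamma$ be the closed curve traced by $(\hat\sigma(s),\hat z(s))$. For $a\in S$, let $-U_a(\theta)$ be the distance from $\theta$ to the set of values $\Theta(\hat z(s))$ at which the schedule plays $a$. Then $\max_{a\in S}U_a=0$. Set $U_c=0$.

Call a pair $(a,b)\in S\times[-1,1]^2$ *$\eta$-accurate at $z$* if $U_a(\Theta(z))\ge-\eta$, and $b_j=\operatorname{sign}Y_j$ whenever $|Y_j|>\eta$.

**Lemma 4** *For each neighbourhood $\mathcal N$ of $\Gamma$, there are a neighbourhood $\mathcal N_0$ and an $\eta>0$ with the following property. Suppose that a finite sequence starts in $\mathcal N_0$ and satisfies*
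$$\sigma^{t+1}=\sigma^t+\alpha_t\big(\sigma^tg(\sigma^t,a^t)+D^t\big),\qquad z^{t+1}=z^t+\alpha_t(b^t-z^t).$$
*If every $(a^t,b^t)$ is $\eta$-accurate at $z^t$, every $\alpha_t\le\eta$, and all partial sums of $\alpha_tD^t$ have norm at most $\eta$, then the sequence stays in $\mathcal N$.*

**Proof:** Consider first the limiting system, in which $z$ follows (12) and $\sigma$ follows (3) with any mixture of actions $a\in S$ satisfying $U_a(\Theta(z))=0$. Start at small distance $r$ from $\Gamma$. By (13), the action differs from the schedule shifted by $s_0$ only within $O(re^{-s})$ of the switching times. By Gronwall's inequality and Lemma 3, the errors in $\sigma$ at the starts of successive periods satisfy
$$e_0\le Cr,\qquad e_{k+1}\le\vartheta e_k+Cre^{-kT},$$
with $\vartheta<1$. The distance to $\Gamma$ at time $s$ is therefore at most $C_1re^{-s/C_1}$, for some $C_1\ge1$.

Fix a small $r$ such that the $2C_1r$-neighbourhood of $\Gamma$ lies in $\mathcal N$, and let $\mathcal N_0$ be the $r$-neighbourhood. Choose $s^*$ with $C_1e^{-s^*/C_1}\le1/4$. Interpolate the sequences on the time scale $s_t$. As $\eta\to0$, the interpolations are precompact on $[0,s^*+1]$, by the Arzelà–Ascoli theorem. Their limits solve the limiting system, whose right side has closed graph and convex values.

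For small $\eta$, a sequence starting in $\mathcal N_0$ thus stays in $\mathcal N$ until time $s^*+1$, and lies in $\mathcal N_0$ during $[s^*,s^*+1]$. We restart from a step in that interval and repeat. After each restart, the noise sums are at most $2\eta$, so the same argument applies. □

**Theorem 4** *There is an identical-interest game, solved by three rounds of strict dominance, in which one player is observed through $K$ and all others have two actions and are perfectly observed, with the following property. There are $C,\delta_0>0$ and a nonempty open set of common priors from which, with probability at least $1-C\sum_t\alpha_t^2$:*

- *the action $c$ is never played, but every observer's belief in it always exceeds $\delta_0$;*
- *one player never plays its only serially undominated action.*

**Proof:** *The driving term.* Define a continuous function $\phi$ on the circle by $\phi(\Theta(\hat z(s)))=\hat\sigma_c(s)$. Let $\bar\phi$ and $v$ be its mean and variance. By Lemma 3, $v>0$. The functions $\phi-\bar\phi$ and $v-\phi(\phi-\bar\phi)$ have mean zero, so they have periodic $C^1$ primitives $W$ and $V$, respectively. These satisfy $V'+\phi W'=v$.

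Choose $\delta_0>0$ and a compact neighbourhood $\mathcal N$ of $\Gamma$ on which
$$z\ne0,\qquad\sigma_c>\delta_0,\qquad V'(\Theta(z))+\sigma_cW'(\Theta(z))\ge v/2. \tag{14}$$
Take $\mathcal N_0$ and $\eta$ from Lemma 4. Let $\chi(z)$ be smooth, zero near the origin, and one near the projection of $\mathcal N$. For a small $\delta>0$, put
$$F(a,z)=\chi(z)\big[V(\Theta(z))+1_{a=c}W(\Theta(z))+\delta U_a(\Theta(z))\big].$$

*The game.* The noisy player chooses $a\in A$. Two groups of $n$ clock players choose actions in $\{-1,1\}$, with group averages $\bar\xi=(\bar\xi_1,\bar\xi_2)$. A last player, the guard, chooses $\xi_0\in\{0,1\}$. Fix $a_0\in S$. The common payoff is
$$P=F(a,\bar\xi)+L_1\xi_0\big(3+\bar\xi_1+\bar\xi_2+1_{a=a_0}\big)-L_2(1+\xi_0)1_{a=c}.$$
Here $L_1$ exceeds $2\max|F|$ and the Lipschitz constant of each $F(a,\cdot)$, and $L_2>6L_1/\delta_0$.

The action $c$ is strictly dominated by $a_0$. Once $c$ is deleted, $\xi_0=1$ is strictly dominant. Given $\xi_0=1$, the action $a_0$ and all the clock actions $+1$ are strictly dominant. So the game is solved in three rounds.

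*Best responses.* Let $z_j$ be the expectation of $\bar\xi_j$ under the beliefs, and let $\zeta$ be the belief that $\xi_0=1$. All observers agree on these quantities, although they may hold different beliefs $\sigma$ about the noisy player. Suppose that $(\sigma,z)\in\mathcal N$ for every observer.

The guard's expected gain from playing $1$ is at most $6L_1-L_2\delta_0<0$. So it plays $0$, and $\zeta$ decreases.

Under the product beliefs, $\mathbb E|\bar\xi-z|=O(n^{-1/2})$, even if one clock action is fixed. For a clock player in group $j$, the expected gain from $+1$ over $-1$, multiplied by $n/2$, is therefore
$$\big(V'(\Theta)+\sigma_cW'(\Theta)\big)\frac{Y_j}{2|z|^2}+O(\delta)+L_1\zeta+o(1).$$
For the noisy player, the expected payoff of $a\in S$ is, up to a term independent of $a$,
$$\delta\big(U_a(\Theta(z))+o(1)\big)+L_1\zeta1_{a=a_0}.$$
In both expressions, $o(1)\to0$ uniformly on $\mathcal N$ as $n\to\infty$.

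Choose $\delta$ small, then $L_1$ and $L_2$ as above, then $n$ large, and finally the prior $\zeta^0$ small. By (14), the best responses $(a^t,\bar\xi^t)$ are then $\eta$-accurate for as long as every observer's pair $(\sigma,z)$ has remained in $\mathcal N$.

*Probability.* Start with $(\sigma^0,z^0)\in\mathcal N_0$. Each of the $2n+1$ observers follows the recursion of Lemma 4, with $b^t=\bar\xi^t$ and bounded martingale differences $D^t$. By Doob's inequality, with probability at least $1-C\sum\alpha_t^2$, all their noise sums stay below $\eta$. We take $C\ge\eta^{-2}$, so that the claim is vacuous unless every $\alpha_t\le\eta$.

On this event, Lemma 4 rules out a first exit from $\mathcal N$. Hence all beliefs in $c$ stay above $\delta_0$, and the guard plays $0$ forever. □

For $\alpha_t=(t_0+t)^{-\rho}$ with $1/2<\rho\le1$, the probability in Theorem 4 tends to one as $t_0\to\infty$. This proves (d)⇒(a), and completes the proof of Theorem 1.

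## 6 Conclusions

We have characterised the admissible channels under which filtered fictitious play forgets unplayed actions, and shown that they are exactly those under which it respects iterated strict dominance. The uniform noise of [4] is one of them. With four or more actions, however, arbitrarily small departures from uniformity can make the algorithm fail in a dominance-solvable team game. The failure is caused by the filter, since inverting $K$ on the running report frequencies, as in [14], recovers the noise-free beliefs up to a vanishing error.

Our game depends on the channel and has many players, and we leave open whether two players suffice. We have also not treated channels with more reports than actions, or determined exactly when forgetting on average can be strengthened to convergence.
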